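\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rate}{\mathcal{R}}

\title{Dimension reduction by residual skewness: minimax recovery of
regimes with unequal covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing coskewness recovers the mean shift between two regimes when
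they have unequal proportions and a common covariance matrix. The latter
condition forces them to have the same regression slopes, and without it
the maximizer can be orthogonal to the shift. This paper analyses the
subspace whose removal leaves the least skewness in the data. Under an
explicit condition on the covariance contrasts, this subspace is the span
of the regime means, for any number of regimes and any proportions. For
two regimes a necessary and sufficient condition is given, which includes
the common-covariance case. For bounded covariance contrasts and a
subspace of fixed dimension, the minimax error from $n$ rows in dimension
$d$, at third-moment signal $\lambda$, is shown to be of order
$\min\{1,\sqrt{d/(n\lambda^2)}+d^{3/2}/(n\lambda^2)\}$, without
logarithmic factors. The lower bound applies to all estimators, and it
holds for Gaussian regimes when $n\ge d^2$. If the total skewness is
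comparable to the signal, a matrix-free algorithm attains the rate in
polynomial time.

\medskip\noindent
\textbf{Mathematics Subject Classification (2020):} 62H30, 62H25, 62C20
\end{abstract}

% =====================================================================
\section{Introduction}\label{sec:intro}
% =====================================================================

Data from a process with several operating modes are often described by
one linear model per mode. When the modes are not recorded, a first step
is to find the few directions in which their means differ. Second moments
do not reveal these directions, since variation between regimes cannot be
told apart from correlation within them. Third moments are more
informative: if every regime is symmetric about its own centre, all
skewness is due to the mixing.

\citet{Serneels2026} uses this fact to choose the splits of a regression
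tree. His main theoretical result states that the coskewness of a
predictor score and a response score is maximal at the mean shifts of the
two blocks, and that the sample maximizer is consistent in fixed
dimension. The result requires two regimes, unequal proportions and a
common within-regime covariance. The last requirement is the most
restrictive one, because regimes with a common joint covariance differ
only in location. They have the same slopes.

For a single block of variables, skewness has a longer history as a
clustering device. \citet{Loperfido2013,Loperfido2015,Loperfido2019}
obtains Fisher's direction from third cumulants for two symmetric groups
with equal or proportional covariances. \citet{RNV2021,RNV2026} derive
the limit laws of such estimators for two homoscedastic Gaussians in
fixed dimension. \citet{VAC2017} study detection in high dimension, again
under a common covariance, and obtain a lower bound on the sample size
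that is linear in the dimension.

Unequal covariances have mostly been treated within the Gaussian family.
The closest identification result is that of
\citet[Theorem~13]{ARS2018}: for two \emph{generic} Gaussians in dimension
at least three, moments up to order three determine all parameters but
two, and in particular the direction of the shift. \citet{GHK2015} learn
randomly perturbed Gaussian mixtures from moments up to order six. Recent
minimax results concern the whole mixing distribution, under a common
covariance \citep{Bui2026} or component-specific ones
\citep{PreprintA,PreprintB}, or the clustering error
\citep{HuangGu2025}. The sample size needed for the regime directions
alone, when the covariances are an unrestricted nuisance, does not appear
to have been determined.

The present paper determines it, in a model that only requires the third
central moments of each regime to vanish, together with a tail condition.
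The estimator minimizes the skewness that remains after a subspace has
been projected out. Projections that remove skewness go back to
\citet{Loperfido2014}, see also \citet{FL2019}, and the measure used is an
unstandardized form of that of \citet{Mardia1970}. The contributions are
the following. First, explicit conditions for identification are given,
with bounds on the strength of the signal. They allow balanced mixtures,
regime-specific slopes and any number of regimes. Secondly, and this is
the main result, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the
minimax rate jointly in the sample size, the dimension and the signal.
Thirdly, the rate is attained in polynomial time for well-conditioned
problems.

The rate has the form found by \citet{CaiZhang2018} for the left singular
vectors of a noisy $d\times d^2$ matrix. It does not follow from their
results, since the target here is in general not a singular subspace, and
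since the lower bound has to cover estimators that use more than third
moments. The threshold $d^{3/2}$ is familiar as a \emph{computational}
barrier for third-order problems \citep{DudejaHsu2024}. With unequal
covariances it turns out to bind every estimator.

Section~\ref{sec:recap} recalls the model and the coskewness criterion.
Section~\ref{sec:residual} develops the residual-skewness criterion, its
theory and its solver. Section~\ref{sec:discussion} discusses the limits
of the results, and Appendix~\ref{app:proofs} contains the proofs.

% =====================================================================
\section{The coskewness criterion}\label{sec:recap}
% =====================================================================

Stack the $p$ predictors and the $q$ responses in $z=(x,y)\in\R^d$, with
$d=p+q$. A row belongs to regime $k\in\{1,\dots,K\}$ with probability
$\pi_k>0$. Within that regime, $z$ has mean $\mu_k$, covariance
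$\Sigma_k$ and finite, vanishing third central moments. The origin is
placed at the overall mean, so that $\sum_k\pi_k\mu_k=0$; the estimators
below do not need to know this origin. The target is the \emph{regime
subspace}
\[
S=\spn(\mu_1,\dots,\mu_K),\qquad r=\dim S,\qquad 1\le r<d,
\]
with $r$ given. If the total covariance $\Sigma$ is invertible, Fisher's
discriminant subspace is $\Sigma^{-1}S$.

For $K=2$ write $\pi=\pi_1$, $\delta=\mu_2-\mu_1=(\delta_x,\delta_y)$ and
$\Delta=\Sigma_2-\Sigma_1$, with blocks $\Delta^x$ and $\Delta^{xy}$. Then
$S=\R\delta$ determines the directions of both block shifts. By Lemma~1
of \citet{Serneels2026}, the scores $t=w^\top x$ and $u=v^\top y$ satisfy
\begin{equation}\label{eq:coskew}
\frac{\E[t^2u]}{\pi(1-\pi)}
=(v^\top\delta_y)\,
w^\top\{\Delta^x+(2\pi-1)\delta_x\delta_x^\top\}w
+2(w^\top\delta_x)\,w^\top\Delta^{xy}v .
\end{equation}
His Propositions~1 and~2 treat $\Delta=0$, $\pi\ne\frac12$ and nonzero
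block shifts. In that case the maximizers over unit vectors are parallel
to $\delta_x$ and $\delta_y$.

Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and
$\|\cdot\|_F$ are the spectral and Frobenius norms of a matrix or tensor.
For a symmetric third-order tensor $A$, the matrix obtained by
contracting one index with a vector $a$ is $A(a)$. The orthogonal
projector on a subspace $U$ is $\Pi_U$, and $P_U=I-\Pi_U$. The loss is
$\dist(U,S)=\|\Pi_U-\Pi_S\|$, the sine of the largest principal angle.
Constants $c,C>0$ may change from line to line and depend only on their
subscripts.

% =====================================================================
\section{A residual-skewness criterion}\label{sec:residual}
% =====================================================================

\subsection{Why remove skewness}\label{sec:why}

Let $\Delta^{xy}=0$, and let $\Delta^x$ be $b$ times the projector on a
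plane orthogonal to $\delta_x$, where $b>|2\pi-1|\,|\delta_x|^2$. By
\eqref{eq:coskew}, every maximizing $w$ lies in that plane. The most
skewed score then has the same mean in both regimes.

The directions without skewness behave better. A projection orthogonal to
$S$ gives all regimes the same centre, so its third moments vanish
whatever the covariances are. The question is whether $S$ is the only
subspace with this property, and how accurately it can be found.

\subsection{Objective}\label{sec:objective}

Let $T=\E z^{\otimes3}$ and let $z'$ be an independent copy of $z$. The
\emph{residual skewness} of an $r$-dimensional subspace $U$, and the
\emph{signal} of the model, are
\begin{equation}\label{eq:F}
F(U)=\E\,(z^\top P_Uz')^3=\|P_U^{\otimes3}T\|_F^2,
\qquad
\lambda=\inf_{U\ne S}\frac{\sqrt{F(U)}}{\dist(U,S)} .
\end{equation}
Given $2n$ independent rows, split them into two halves and centre each
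half at its own mean. Denote the centred rows by $\tilde z_i$ and
$\tilde z_j'$, and their third-moment tensors by $\hat T_1$ and
$\hat T_2$. The estimator $\hat S$ is a minimizer over $r$-dimensional
subspaces of
\begin{equation}\label{eq:Fhat}
\hat F(U)=\frac1{n^2}\sum_{i,j=1}^n(\tilde z_i^\top P_U\tilde z_j')^3
=\langle\hat T_1,P_U^{\otimes3}\hat T_2\rangle .
\end{equation}
It has no tuning parameter other than $r$, and $r=1$ for two regimes.

\subsection{Population behaviour under unequal covariances}
\label{sec:population}

For $a\in\R^d$ define the \emph{covariance contrast}
$\Delta_a=\sum_k\pi_k(a^\top\mu_k)\Sigma_k$. It is linear in $a$ and
depends on $a$ only through $\Pi_Sa$.

\begin{lemma}[moment decomposition]\label{lem:moment}
For every $a\in\R^d$,
\[
T(a)=\Delta_a+\sum_k\pi_k\bigl\{(a^\top\mu_k)\mu_k\mu_k^\top
+\mu_ka^\top\Sigma_k+\Sigma_ka\mu_k^\top\bigr\}.
\]
Hence $QT(a)Q=Q\Delta_aQ$ whenever $Q$ is the orthogonal projector on a
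subspace of $S^\perp$, and $F(S)=0$.
\end{lemma}

\begin{proposition}[two regimes]\label{prop:two}
Let $K=2$ and
\[
M=\pi(1-\pi)\,|\delta|\,\{3\Delta+(2\pi-1)\delta\delta^\top\}.
\]
From the eigenvalues of $M$, listed with multiplicity, delete the largest
if it is positive and the smallest if it is negative. Let $\kappa^2$ be
the sum of squares of the remaining ones. Then
\[
\kappa/\sqrt3\le\lambda\le\kappa .
\]
The line $S$ is the only zero of $F$ if and only if $\kappa>0$ or $M$ is
a nonzero multiple of $\delta\delta^\top$. Whenever $M\neq0$, $F$ has at
most three zeros.
\end{proposition}

The second alternative contains the model of \citet{Serneels2026}. The
first says that $M$ has two eigenvalues of the same sign. It holds for
every $\pi$, including $\pi=\frac12$, if $\rank\Delta\ge4$, or if $d\ge3$
and $\Delta$ is definite, as for proportional covariances. It also holds
in the example of Section~\ref{sec:why}. The possibility of three
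solutions was observed for bivariate Gaussians by
\citet[Remark~15]{ARS2018}.

\begin{proposition}[any number of regimes]\label{prop:many}
Let $d\ge2r$ and
\[
\kappa_*=\min_{(A,W)}\ \max_{a\in A,\ |a|=1}\|\Pi_W\Delta_a\Pi_W\|_F ,
\]
where the minimum runs over subspaces $A\subset S$ and
$W\subset S^\perp$ with $\dim A=\dim S^\perp-\dim W\ge1$. If
$\kappa_*>0$, then
\[
\lambda\ge\kappa_*\Big/\sum_{i=0}^{r-1}(3\|T\|_F/\kappa_*)^i>0 .
\]
This is the case if, for each $j=1,\dots,r$, every $j$-dimensional
subspace of $S$ contains a vector $a$ for which $P_S\Delta_aP_S$ has more
than $j$ positive or more than $j$ negative eigenvalues.
\end{proposition}

\begin{corollary}[latent-variable regimes]\label{cor:factor}
Let $\Sigma_k=\Sigma_0+\Lambda_k\Lambda_k^\top$, where each $\Lambda_k$
has at least two columns, and let the columns of
$(\Lambda_1,\dots,\Lambda_K)$ be linearly independent modulo $S$. Then
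$\lambda>0$ for all mixing proportions.
\end{corollary}

For generic loadings, the corollary covers the four-regime design that
\citet{Serneels2026} studies by simulation, which has $d=13$, $r=3$ and
eight loading vectors.

\begin{proposition}[consistency]\label{prop:consistent}
If $S$ is the only zero of $F$, then $\hat S\to S$ almost surely as
$n\to\infty$ with the model fixed. No moments beyond the third are
needed.
\end{proposition}

\subsection{Sample-size requirements}\label{sec:sample}

The finite-sample results use a tail condition. For some
$1\le D\le\sqrt d$, all unit vectors $a$, all symmetric matrices $B$ and
all $s\ge2$, it is assumed that
\begin{equation}\label{eq:tail}
\|a^\top z\|_{L^s}\le\sqrt s,\qquad
\|z^\top Bz-\tr(B\Sigma)\|_{L^s}\le D\sqrt s\,\|B\|_F+s\|B\| .
\end{equation}
This fixes the unit in which $\lambda$ is measured; $\hat S$ itself does
not change when $z$ is multiplied by a scalar.

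Every Gaussian mixture satisfies \eqref{eq:tail} after scaling. Suppose
$\|\Sigma_k\|\le\sigma^2$ and $|\mu_k|\le\sigma$. In regime $k$, with
$z=\mu_k+\zeta$, the centred quadratic form is
\[
\{\zeta^\top B\zeta-\tr(B\Sigma_k)\}+2\mu_k^\top B\zeta
+\tr\{B(\Sigma_k+\mu_k\mu_k^\top-\Sigma)\}.
\]
The Hanson--Wright inequality \citep{RV2013} bounds the first term in
$L^s$ by $C\sigma^2(\sqrt s\|B\|_F+s\|B\|)$, the second term is Gaussian,
and the third is constant. Thus $z/(C\sigma)$ satisfies \eqref{eq:tail}
with
\begin{equation}\label{eq:D}
D=\max\{1,\ \max_{k,l}\|\Sigma_k-\Sigma_l\|_F/\sigma^2\}.
\end{equation}

The rate in the two main results is
\[
\rate(\lambda)=\min\Bigl\{1,\ \sqrt{\frac{d}{n\lambda^2}}
+\frac{d^{3/2}}{n\lambda^2}\Bigr\}.
\]

\begin{theorem}[error bound]\label{thm:upper}
If \eqref{eq:tail} holds and $\lambda>0$, then for all $n$, $d$ and $K$,
\[
\E\dist(\hat S,S)\le C_r\,D\,\rate(\lambda).
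\]
\end{theorem}

\begin{theorem}[minimax optimality]\label{thm:lower}
For each $r\ge1$ there are constants $d_r,\chi_r,c_r>0$ with the
following property. Let $d\ge d_r$, $n\ge1$ and $0<\lambda_0\le c_r$. Let
$\mathcal P$ be the class of models with $\dim S=r$ and at most $2^r$
regimes that satisfy \eqref{eq:tail} with $D=1$, $\lambda\ge\lambda_0$ and
$\|T\|_F\le\chi_r\lambda_0$. Then
\[
\inf_{\tilde S}\ \sup_{\mathcal P}\ \E\dist(\tilde S,S)
\ge c_r\,\rate(\lambda_0),
\]
where the infimum runs over all estimators based on $2n$ rows. If
$n\ge d^2$, the same bound holds over the members of $\mathcal P$ with
Gaussian regimes.
\end{theorem}

For $D=1$ the minimax error is therefore of order $\rate(\lambda_0)$,
with or without the restrictions on $K$ and $\|T\|_F$. Equivalently, a
small error $\epsilon$ requires, and is achieved with,
\[
n\asymp\frac1{\lambda_0^2}
\Bigl(\frac d{\epsilon^2}+\frac{d^{3/2}}{\epsilon}\Bigr).
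\]
For two regimes, $\lambda$ can be replaced throughout by the explicit
quantity $\kappa$.

\begin{remark}[large covariance differences]
Take two Gaussian regimes with $\|\Sigma_k\|\le1$, $b\le|\delta|\le1$,
$b\le\pi\le1-b$ and $\|\Delta\|_F\ge b\sqrt d$, for a fixed $b>0$. Since
$\kappa^2\ge\|M\|_F^2-2\|M\|^2$, the signal is of order $\sqrt d$ for
large $d$. Theorem~\ref{thm:upper} with $D\le\sqrt d$ gives an error
$C_b\sqrt{d/n}$. This is the usual rate of the difference of two group
means computed with known labels.
\end{remark}

When $\kappa=0$, Theorem~\ref{thm:upper} gives no rate. The next result
shows that the difficulty lies in the model.

\begin{proposition}[degenerate cases]\label{prop:limits}
Let $d\ge2$ be fixed.
\begin{enumerate}
\item[(i)] Let a cubic form $g$ have non-proportional real linear factors
$e^\top w$ and $\tilde e^\top w$. For all small $t>0$ there is a single
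distribution with $\E(w^\top z)^3=t^2g(w)$ that is a two-regime model
both with $S=\R e$ and with $S=\R\tilde e$.
\item[(ii)] There are a two-regime model with $\Delta=0$ and
$\pi=\frac23$ and, for each $n$, a two-regime model with $\kappa>0$ and
$\pi=\frac23$, such that every estimator has expected loss at least
$c_dn^{-1/6}$ under one of the two.
\end{enumerate}
\end{proposition}

\begin{remark}[common covariances]\label{rem:common}
If $\Delta=0$ and $\pi\ne\frac12$, then $F(U)=\|T\|_F^2\dist(U,S)^6$.
Under \eqref{eq:tail}, inequality \eqref{eq:basic} below gives
$\dist(\hat S,S)=O_P(n^{-1/6})$ in fixed dimension. Maximizing skewness
is faster at such a model, and is preferable if the covariances are known
to be equal. By part (ii), no estimator is faster uniformly over such
models and their neighbours with unequal covariances.
\end{remark}

\subsection{A matrix-free solver}\label{sec:solver}

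The objective \eqref{eq:Fhat} is not convex. Algorithm~\ref{alg} obtains
starting points by the standard device of unfolding the tensor, and then
applies gradient descent. No third-order tensor is formed. For a starting
subspace with orthonormal basis $V_0$, and an orthonormal basis $V_1$ of
its complement, let $U(X)$ be the column space of $V_0+V_1X$, where
$X\in\R^{(d-r)\times r}$.

\begin{algorithm}[htb]
\caption{Minimization of the residual skewness.}\label{alg}
\begin{algorithmic}[1]
\Require Centred half-samples; $r$; constants $m$, $\epsilon$, $\tau$;
a step size and a number of steps.
\State Let $\hat G$ be the symmetric part of
$n^{-2}\sum_{i,j}(\tilde z_i^\top\tilde z_j')^2\,
\tilde z_i\tilde z_j'^{\top}$.
\State Let $V$ be spanned by its $\min(m,d)$ leading eigenvectors.
\For{each member of an $\epsilon$-net of the $r$-dimensional subspaces
of $V$}
\State Run projected gradient descent for $X\mapsto\hat F(U(X))$ on
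$\|X\|_F\le\tau$.
\EndFor
\State \textbf{return} the end point $\check S$ with the smallest
$\hat F$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[computation]\label{prop:alg}
Assume \eqref{eq:tail}, $n\ge d$, $\lambda\ge\lambda_0>0$ and
$\|T\|_F\le\chi\lambda_0$. There are $m,\epsilon,\tau$, depending only on
$r$ and $\chi$, such that Algorithm~\ref{alg} with step size
$c_{r,\chi}/\lambda_0^2$ and $C_{r,\chi}\log n$ steps satisfies
\[
\E\dist(\check S,S)\le C_{r,\chi}\,D\,\rate(\lambda_0).
\]
Its cost is one $d\times d$ eigendecomposition and
$C_{r,\chi}\,n^2d\log n$ arithmetic operations.
\end{proposition}

In particular, the minimax rate over the class $\mathcal P$ of
Theorem~\ref{thm:lower} is attained in polynomial time.

% =====================================================================
\section{Discussion and outlook}\label{sec:discussion}
% =====================================================================

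Unequal covariances can move the direction of maximal coskewness
arbitrarily far from the regime shift. For the residual skewness they are
a source of signal, and they make balanced mixtures accessible to third
moments. When the covariance contrasts are bounded and unknown, the cost
is a sample size of order $d^{3/2}/\lambda^2$, which no estimator can
avoid.

Several questions remain open. The condition of
Proposition~\ref{prop:many} is only sufficient, the dimension $r$ is taken
as known, and the dependence of the constants on $r$ has not been
optimized. The factor $D$ is not shown to be optimal when it grows with
$d$. For exactly Gaussian regimes the lower bound is proved only for
$n\ge d^2$; below that size, higher moments may help. The number of
starting points in Algorithm~\ref{alg} grows exponentially in a power of
$\chi$, although the bound for $\hat S$ does not involve $\chi$. Finally,
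all results concern a single node. The behaviour of a tree grown from
these directions has not been studied here.

% =====================================================================
\appendix
\section{Proofs}\label{app:proofs}
% =====================================================================

\paragraph{Proof of Lemma~\ref{lem:moment}.}
In regime $k$, put $z=\mu_k+\zeta$ and expand $(a^\top z)zz^\top$. The
terms of degree one and three in $\zeta$ have mean zero, and the others
give the formula. The second claim follows from $Q\mu_k=0$. Since
$\Delta_a=0$ for $a\in S^\perp$, the tensor $T$ vanishes on
$(S^\perp)^3$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:two}.}
Let $e=\delta/|\delta|$. Substituting $\mu_1=-(1-\pi)\delta$ and
$\mu_2=\pi\delta$ in Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:factor}
\E(w^\top z)^3=(e^\top w)(w^\top Mw),
\qquad\text{that is,}\qquad T=\sym(e\otimes M),
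\end{equation}
where $\sym$ averages over permutations of the indices. For a vector $b$
and a symmetric matrix $B$,
$\|\sym(b\otimes B)\|_F^2=(|b|^2\|B\|_F^2+2|Bb|^2)/3$. Take $b=P_Ue$,
whose length is $\dist(U,S)$, and $B=P_UMP_U$. Then
\[
\tfrac13\|P_UMP_U\|_F^2\le F(U)/\dist(U,S)^2\le\|P_UMP_U\|_F^2 .
\]
By continuity in $U$, it remains to show that the minimum of
$\|P_UMP_U\|_F$ over all lines is $\kappa$.

Let $m_1\ge\dots\ge m_d$ be the eigenvalues of $M$. By interlacing, the
$i$th eigenvalue of its compression to $U^\perp$ lies in $[m_{i+1},m_i]$.
Its square is at least $m_{i+1}^2$ if $m_{i+1}>0$, and at least $m_i^2$ if
$m_i<0$. Summing gives the lower bound $\kappa^2$. If $M$ is
semidefinite, equality holds for the eigenvector with the largest
$|m_i|$. Otherwise the plane of the two extreme eigenvectors contains a
unit vector $b$ with $b^\top Mb=0$. Let $U$ be the line in that plane
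orthogonal to $b$. The compression then has eigenvalues
$0,m_2,\dots,m_{d-1}$, and equality holds again.

Next, $F(\R u)=0$ if and only if the cubic \eqref{eq:factor} vanishes on
$u^\perp$, that is, has the factor $u^\top w$. For $M=0$ every line is a
zero, and for $M\ne0$ at most three are. Finally, $\kappa=0$ if and only
if $w^\top Mw$ is a product of two real linear forms. In that case $S$ is
the only zero exactly when both forms are nonzero multiples of $e^\top w$.
\hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:many}.}
Let $\theta_1\ge\dots\ge\theta_r$ be the principal angles between $U$ and
$S$, and put $s_i=\sin\theta_i$ and $s_{r+1}=0$. As $d\ge2r$, there are
orthonormal $a_i\in S$ and orthonormal $h_i\in S^\perp$ such that $U$ is
spanned by the vectors $a_i\cos\theta_i+h_i\sin\theta_i$. Let $U_j$ be
obtained by replacing the angles with index $i>j$ by zero. Then
$\dist(U,U_j)=s_{j+1}$, and changing one projector at a time gives
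\[
\sqrt{F(U_j)}\le\sqrt{F(U)}+3\|T\|_F\,s_{j+1}.
\]
Suppose $s_j>0$. The space $U_j^\perp$ contains
$W=S^\perp\cap\{h_1,\dots,h_j\}^\perp$ and the orthonormal vectors
$h_i\cos\theta_i-a_i\sin\theta_i$, $i\le j$. Each unit vector
$a\in A=\spn(a_1,\dots,a_j)$ therefore equals $\Pi_Sv$ for some
$v\in U_j^\perp$ with $|v|\le1/s_j$. By Lemma~\ref{lem:moment},
\[
\|\Pi_W\Delta_a\Pi_W\|_F=\|\Pi_WT(v)\Pi_W\|_F\le\sqrt{F(U_j)}/s_j .
\]
Hence $\kappa_*s_j\le\sqrt{F(U)}+3\|T\|_Fs_{j+1}$, which is also true if
$s_j=0$. Iterating from $j=r$ to $j=1$ gives the stated bound, because
$s_1=\dist(U,S)$.

The minimum defining $\kappa_*$ is attained, by compactness. If it is
zero, there is a $j$-dimensional $A$ such that the quadratic form of each
$\Delta_a$, $a\in A$, vanishes on a subspace of codimension $j$ in
$S^\perp$. On $S^\perp$ such a form has at most $j$ eigenvalues of either
sign. \hfill$\square$

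\paragraph{Proof of Corollary~\ref{cor:factor}.}
The hypothesis implies $d\ge r+2K>2r$. The map
$a\mapsto(b_k)=(\pi_ka^\top\mu_k)$ is injective on $S$, and
$\sum_kb_k=0$. A $j$-dimensional subspace of $S$ thus contains an $a$ with
at least $j+1$ nonzero $b_k$, of which at least $(j+1)/2$ have the same
sign. Now $P_S\Delta_aP_S=\sum_kb_k(P_S\Lambda_k)(P_S\Lambda_k)^\top$,
and the columns involved are linearly independent. By Sylvester's law of
inertia, at least $j+1$ eigenvalues have that sign. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:consistent}.}
By the strong law, $\hat T_1,\hat T_2\to T$ almost surely, so
$\hat F\to F$ uniformly on the compact set of $r$-dimensional subspaces.
Every limit point of $\hat S$ then minimizes the continuous function $F$,
and so equals $S$. \hfill$\square$

\medskip
Theorem~\ref{thm:upper} rests on two lemmas. For symmetric third-order
tensors $A,A'$, define the matrix $A\star A'$ by
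$a^\top(A\star A')b=\langle A(a),A'(b)\rangle$. For a symmetric matrix
$B$, define the vector $A[B]$ by $a^\top A[B]=\langle A(a),B\rangle$. Put
\[
\|A\|_\flat=\sup_{|a|=1}\|A(a)\|_F=\|A\star A\|^{1/2},\qquad
N(A,A')=\|A\star A'\|+\|A\|\,\|A'\| .
\]
Note that $\|A\|\le\|A\|_\flat\le\|A\|_F$. Since
$\langle T(a),B\rangle=\E[(a^\top z)\{z^\top Bz-\tr(B\Sigma)\}]$,
condition \eqref{eq:tail} gives $\|T\|_\flat\le5D$. As $T$ vanishes on
$(S^\perp)^3$, and some $U$ has $\dist(U,S)=1$,
\begin{equation}\label{eq:lamD}
\lambda\le\|T\|_F\le\sqrt{3r}\,\|T\|_\flat\le C_rD .
\end{equation}
Write $E_l=\hat T_l-T$ for $l=1,2$, and
$\omega=D\sqrt{d/n}+d^{3/2}/n$.

\begin{lemma}[sampling error]\label{lem:noise}
Assume \eqref{eq:tail} and $n\ge d$. For a fixed symmetric matrix $B$ and
a fixed symmetric tensor $A$,
\begin{gather*}
\E\|E_l\|^2\le C\omega^2,\qquad
\E|E_l[B]|^2\le C\omega^2\|B\|_F^2,\qquad
\E\|E_l\star A\|\le C\omega\|A\|_F,\\
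\E N(E_1,E_2)\le C(Dd^{3/2}/n+\omega^2).
\end{gather*}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:noise}.}
\emph{Centring.} Let $z_1,\dots,z_n$ be the rows of half $l$, with mean
$\bar z$, and let $\bar\Sigma=n^{-1}\sum_iz_iz_i^\top$. Then
$E_l=W_l+R_l$, where
\begin{gather*}
W_l=\frac1n\sum_iH_i,\qquad
H_i=z_i^{\otimes3}-3\sym(z_i\otimes\Sigma)-T,\\
R_l=2\bar z^{\otimes3}-3\sym\{\bar z\otimes(\bar\Sigma-\Sigma)\}.
\end{gather*}
Every entry of $\bar z$ and of $\bar\Sigma-\Sigma$ has $L^6$ norm at most
$C/\sqrt n$. The inequalities of Minkowski and H\"older give
$\E\|R_l\|_F^2\le Cd^3/n^2\le C\omega^2$.

\emph{A scalar bound.} For i.i.d.\ centred variables $Y_i$ and
$2\le d\le n$, Corollary~2 of \citet{Latala1997}, with symmetrization,
gives
\[
\Bigl\|\sum_{i=1}^nY_i\Bigr\|_{L^d}
\le C\sup_{2\le s\le d}\frac ds\Bigl(\frac nd\Bigr)^{1/s}\|Y_1\|_{L^s}.
\]
The function $\sqrt s\,(n/d)^{1/s}$ decreases up to $s=2\log(n/d)$ and is
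at most $\sqrt{es}$ beyond that point. Therefore, if
$\|Y_1\|_{L^s}\le us+vs^{3/2}$ for all $s\ge2$, with $v\le u$, the
right-hand side is at most $C(u\sqrt{nd}+vd^{3/2})$. For a unit vector
$a$, the variable $\langle H_i(a),B\rangle$ is the centred version of
\[
(a^\top z_i)\{z_i^\top Bz_i-\tr(B\Sigma)\}-2a^\top\Sigma Bz_i .
\]
By \eqref{eq:tail}, which also gives $\|\Sigma\|\le2$, one may take
$u=CD\|B\|_F$ and $v=C\|B\|$. Hence
\begin{equation}\label{eq:scalar}
\|\langle W_l(a),B\rangle\|_{L^d}
\le C\bigl\{D\sqrt{d/n}\,\|B\|_F+(d^{3/2}/n)\|B\|\bigr\}.
\end{equation}

\emph{Nets.} The supremum of a multilinear form in at most three unit
vectors is at most four times its maximum over $\frac14$-nets, which
involves at most $9^{3d}$ points. Its $L^d$ norm is thus at most
$4\cdot9^3$ times the largest $L^d$ norm at a fixed point. With
\eqref{eq:scalar} and the bound on $R_l$, this proves the first three
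claims. It also gives
\begin{equation}\label{eq:star}
\E\|W_l\star A\|\le
C\bigl\{D\sqrt{d/n}\,\|A\|_\flat+(d^{3/2}/n)\|A\|\bigr\}.
\end{equation}
The same tools give $\E\|\sum_iz_iz_i^\top\|\le Cn$ and
$\bigl\||z|\bigr\|_{L^{d+6}}\le C_0\sqrt d$, with $C_0$ an absolute
constant.

\emph{The unfolded error.} Let $\beta^2=\E\|W_l\|_\flat^2$, which is
finite, and expand $W_l\star W_l=n^{-2}\sum_{i,j}H_i\star H_j$. For the
diagonal terms, $D^2\le d$ yields, for unit $a$,
\[
\|H_i(a)\|_F^2\le C\bigl\{d^2(a^\top z_i)^2
+|z_i|^6\,1\{|z_i|>2C_0\sqrt d\}+|z_i|^2+d\bigr\}.
\]
By the $L^{d+6}$ bound, the second term has mean at most
$C_0^6d^32^{-d}\le C$. Thus $\E\|\sum_iH_i\star H_i\|\le Cnd^2$.

The off-diagonal sum is four times the average, over all subsets
$\mathcal I$ of $\{1,\dots,n\}$, of
$(\sum_{i\in\mathcal I}H_i)\star(\sum_{j\notin\mathcal I}H_j)$. The second
factor can be replaced by its counterpart from the other half-sample
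without changing the distribution. By Jensen's inequality, adding the
missing centred terms to both factors can only increase the expected
norm. This standard decoupling argument gives
\[
\beta^2\le Cd^2/n+4\E\|W_1\star W_2\| .
\]
On the other hand, \eqref{eq:star} applied conditionally on $W_2$ gives
\[
\E\|W_1\star W_2\|\le C(D\sqrt{d/n}\,\beta+\omega^2).
\]
Since $D^2d/n\le\omega^2\le4d^2/n$, the two inequalities imply
$\beta\le Cd/\sqrt n$. Substituting this back,
$\E\|W_1\star W_2\|\le C(Dd^{3/2}/n+\omega^2)$. By independence and
\eqref{eq:star}, each of $\|W_1\star R_2\|$, $\|R_1\star W_2\|$,
$\|R_1\star R_2\|$ and $\|E_1\|\|E_2\|$ has mean at most $C\omega^2$.
\hfill$\square$

\begin{lemma}[relative error]\label{lem:relative}
Under the assumptions of Lemma~\ref{lem:noise}, there is a random
variable $\Xi_l$ with $\E\Xi_l^2\le C_r\omega^2$ such that
$|\langle E_l,P_U^{\otimes3}T\rangle|\le\Xi_l\sqrt{F(U)}$ for all
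$r$-dimensional $U$ simultaneously.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:relative}.}
The contrasts form a linear space $\mathcal L=\{\Delta_a:a\in\R^d\}$ of
dimension at most $r$. Let $\mathcal B$ be the set of symmetric $B$ with
$\|B\|_F\le1$ and $\rank(B-L)\le4r$ for some $L\in\mathcal L$. The first
step is to show that
\begin{equation}\label{eq:supB}
\E\sup_{B\in\mathcal B}|E_l[B]|^2\le C_r\omega^2 .
\end{equation}
By monotone convergence, it suffices to prove this, uniformly in $t$,
under the additional restriction $\|L\|_F\le t$. The matrices $L$ that
then occur form a compact set containing a neighbourhood of zero in
$\mathcal L$. As in the construction of an Auerbach basis, choose from
this set a basis $(L_i)$ of $\mathcal L$ with the largest absolute
determinant, and choose corresponding matrices $B_i\in\mathcal B$. These
choices are deterministic. By Cramer's rule, each $L$ in the set equals
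$\sum_ib_iL_i$ with $|b_i|\le1$. If $B$ corresponds to $L$, then
\[
B-\sum_ib_iB_i=(B-L)-\sum_ib_i(B_i-L_i)
\]
has rank at most $4r(r+1)$ and Frobenius norm at most $r+1$. Hence
$|E_l[B]|\le\sum_i|E_l[B_i]|+C_r\|E_l\|$, and Lemma~\ref{lem:noise} gives
\eqref{eq:supB}.

Given $U$, let $Q$ be the projector on $S^\perp\cap U^\perp$, so that
$\rank(I-Q)\le2r$. Write $P_U=Q+\sum_iv_iv_i^\top$ with at most $r$
orthonormal $v_i$, and expand $P_U^{\otimes3}T$ accordingly. The term
$Q^{\otimes3}T$ is zero. Up to the order of the indices, the terms with
exactly two factors $Q$ are $v_i\otimes QT(v_i)Q$. Here
$QT(v_i)Q=Q\Delta_{v_i}Q$ has Frobenius norm at most $\sqrt{F(U)}$, and it
differs from $\Delta_{v_i}$ by a matrix of rank at most $4r$. It therefore
belongs to $\sqrt{F(U)}\,\mathcal B$. The other terms make up at most
$4r^2$ rank-one tensors, each of norm at most $\sqrt{F(U)}$. The claim
follows with $\Xi_l=3r\sup_{B\in\mathcal B}|E_l[B]|+4r^2\|E_l\|$.
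\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:upper}.}
For $n<d$ the claim follows from \eqref{eq:lamD}, since the loss is at
most one. Let $n\ge d$. For symmetric tensors $A,A'$, and with
$\Pi=\Pi_U$, put
\begin{equation}\label{eq:expand}
\begin{split}
F_{A,A'}(U)=\langle A,P_U^{\otimes3}A'\rangle
={}&\langle A,A'\rangle-3\langle A,(\Pi\otimes I\otimes I)A'\rangle\\
&+3\langle A,(\Pi\otimes\Pi\otimes I)A'\rangle
-\langle A,\Pi^{\otimes3}A'\rangle .
\end{split}
\end{equation}
Each of the last three inner products is multilinear in its copies of
$\Pi$. When these are replaced by rank-one matrices of norm one, its
absolute value is at most $N(A,A')$. For general matrices it is therefore
at most $N(A,A')$ times the product of their nuclear norms. In
particular,
\[
|F_{A,A'}(U)-F_{A,A'}(S)|\le C_rN(A,A')\dist(U,S).
\]
Now $\hat F(U)=F(U)+\langle E_1+E_2,P_U^{\otimes3}T\rangle+F_{E_1,E_2}(U)$,
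and the first two terms vanish at $U=S$. If
$\hat F(U)\le\hat F(S)+1/n$, Lemma~\ref{lem:relative} gives
\[
F(U)\le(\Xi_1+\Xi_2)\sqrt{F(U)}+C_rN(E_1,E_2)\dist(U,S)+1/n .
\]
By Lemmas~\ref{lem:noise} and~\ref{lem:relative}, all such $U$ satisfy
\begin{equation}\label{eq:basic}
F(U)\le\Xi^2+Y\dist(U,S),\qquad
\E\Xi^2\le C_r\omega^2,\quad \E Y\le C_r(Dd^{3/2}/n+\omega^2),
\end{equation}
for random variables $\Xi,Y\ge0$ that do not depend on $U$. Together with
$F(U)\ge\lambda^2\dist(U,S)^2$, this yields
$\dist(U,S)\le\Xi/\lambda+Y/\lambda^2$. Hence
\[
\E\dist(\hat S,S)\le C_r\Bigl(\frac\omega\lambda
+\frac{Dd^{3/2}}{n\lambda^2}+\frac{\omega^2}{\lambda^2}\Bigr).
\]
The last term can be dropped because the loss is at most one. Finally,
\eqref{eq:lamD} gives $d^{3/2}/(n\lambda)\le C_rDd^{3/2}/(n\lambda^2)$.
\hfill$\square$

\medskip
The lower bounds use densities with prescribed moments. Let $\varphi$
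denote the standard normal density in any dimension, and $\mathrm{He}_j$
the monic Hermite polynomials. Put $\psi_0=1$, and choose bounded
$\psi_1,\psi_2,\psi_3$ such that
$\int\psi_j\mathrm{He}_k\varphi=1\{j=k\}$ for $0\le j,k\le3$. Cubic
polynomials restricted to $[-1,1]$ will do, since the relevant Gram
matrix is invertible. For a multi-index $\gamma$, let $\psi_\gamma$ and
$\mathrm{He}_\gamma$ be the coordinatewise products. To a law $P$ with
finite third moments associate the function
\begin{equation}\label{eq:realize}
P^\circ=\varphi\sum_{|\gamma|\le3}\E_P[\mathrm{He}_\gamma]\,\psi_\gamma .
\end{equation}
It has the same moments as $P$ up to order three, depends only on these
moments, and is linear in $P$. If these moments are close enough to those
of $\varphi$, it is a density between $\varphi/2$ and $3\varphi/2$.

\paragraph{Proof of Theorem~\ref{thm:lower}.}
In this proof $p$ and $q$ denote densities, and $x$ and $y$ are groups of
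coordinates unrelated to the two blocks. Let $m$ be the largest integer
with $r(3m+1)\le d$. Let $0<\rho\le\alpha\le\alpha_0$ and
$0<\epsilon\le1$, where $\alpha_0\le\frac16$ is a small absolute constant.

\emph{Step 1: the models.} Consider coordinates
$(\xi,x,y)\in\R\times\R^m\times\R^{2m}$. For an $m\times m$ matrix $B$
with $\|B\|_F\le2$, let $q_B$ be the density of
\[
N(0,I+\rho\Gamma_B),\qquad
\Gamma_B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},
\]
and note that $\|\rho\Gamma_B\|_F\le\frac12$. For a unit vector
$\theta\in\R^m$ let $\nu=\alpha(1,\epsilon\theta)$. The two regimes have
equal weights and densities $p_\pm(\xi,x)\,q_{\pm B}(y)$, where $p_\pm$ is
chosen in one of two ways.

In the \emph{Gaussian case}, $\rho=\alpha$ and $p_\pm$ is the density of
$N(\pm\nu,I-\nu\nu^\top)$.

In the \emph{general case}, $\alpha=\alpha_0$ and
$p_\pm=\varphi\,(1\pm g)$, where
\[
g=\alpha\{\psi_1(\xi)+\epsilon\psi_1(\theta^\top x)\}
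-2\alpha^3\sum_{j=0}^3\epsilon^j\psi_{3-j}(\xi)\psi_j(\theta^\top x),
\qquad|g|\le\tfrac12 .
\]
This is \eqref{eq:realize} applied to the Gaussian case in the
coordinates $(\xi,\theta^\top x)$, as is seen from the generating function
$\exp(u-u^2/2)=1+u-u^3/3+\cdots$ of its Hermite moments. In both cases,
therefore, $p_\pm$ has mean $\pm\nu$, covariance $I-\nu\nu^\top$ and
vanishing third central moments.

Append $r-1$ independent mixtures of the same kind, with a fixed $\theta$
and $B=I/\sqrt m$, and fill up to dimension $d$ with independent standard
normal coordinates. The result has $2^r$ regimes, covariance $I$ and
$\dim S=r$. In the Gaussian case it satisfies \eqref{eq:tail} with $D=1$
after division by a constant $C_r$, by \eqref{eq:D}. The same holds in the
general case. There the density is at most $2^r$ times that of the
Gaussian mixture obtained by replacing $p_\pm$ by $\varphi$, which also
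has covariance $I$. The division changes $\lambda$ and $\|T\|_F$ only by a
constant factor.

Call $B$ \emph{regular} if $\|B\|_F^2\ge\frac12$ and $\|B\|^2\le1/(4r)$.
Its singular values $b_1\ge b_2\ge\cdots$ then satisfy
$\sum_{i>r}b_i^2\ge\frac14$, and the eigenvalues of $\Gamma_B$ are
$\pm b_i$. The matrix $I/\sqrt m$ is regular for large $m$. Let $a\in S$
be a unit vector with coordinates $a_j$ along the $r$ shift directions.
The contrast $\Delta_a$ is the direct sum of the matrices
$a_j|\nu|\rho\Gamma_{B_j}$, where $B_j$ belongs to the $j$th mixture. It
is supported on $S^\perp$, and some $|a_j|$ is at least $r^{-1/2}$. For
regular $B$, interlacing thus gives $\kappa_*\ge\alpha\rho/(2\sqrt r)$.
By \eqref{eq:factor} and independence, $\|T\|_F\le C_r\alpha\rho$.
Proposition~\ref{prop:many} gives $\lambda\ge c_r\alpha\rho$. If
$\alpha\rho$ is a suitable multiple $C_r\lambda_0$, which is possible for
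small $\lambda_0$, all models with regular $B$ lie in $\mathcal P$.

\emph{Step 2: bounds for one row.} In both cases write
$p_\pm=\bar p\,(1\pm g)$ with $\bar p=(p_++p_-)/2$. Put
$g_0(\xi)=\E_{\bar p}[g\mid\xi]$ and
$J=\E_{\bar p}\log\{\bar p(x\mid\xi)/\varphi(x)\}$. The $\xi$-marginals of
$p_\pm$ do not depend on $\theta$, and
\begin{equation}\label{eq:row}
\E_{\bar p}g^2\le C\alpha^2,\qquad
\E_{\bar p}\frac{(g-g_0)^2}{1-|g_0|}\le C\alpha^2\epsilon^2,\qquad
J\le\begin{cases}0&\text{(general case)},\\
C\alpha^8\epsilon^2&\text{(Gaussian case)}.\end{cases}
\end{equation}
In the general case this is immediate, because $\bar p=\varphi$ and $g_0$
consists of the terms of $g$ that are free of $\epsilon$. In the Gaussian
case,
\[
g=\tanh\frac{\alpha(\xi+\epsilon\theta^\top x)}{1-|\nu|^2},\qquad
g_0=\tanh\frac{\alpha\xi}{1-\alpha^2}.
\]
So $|g-g_0|\le C\alpha\epsilon(|\xi|+|\theta^\top x|)$ and
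$(1-|g_0|)^{-1}\le e^{|\xi|}$, and the first two bounds follow. By the
chain rule and rotation invariance, $J=k(|\nu|)-k(\alpha)$, where $k(t)$
is the Kullback--Leibler divergence of
$\frac12N(t,1-t^2)+\frac12N(-t,1-t^2)$ from $N(0,1)$. The function $k$ is
smooth near zero, by differentiation under the integral sign. The $j$th
Hermite moment of this mixture is $\mathrm{He}_j(1)t^j$ for even $j$ and
zero for odd $j$, and $\mathrm{He}_2(1)=0$. Bounding $k$ by the
$\chi^2$-divergence gives
$0\le k(t)\le\sum_{j\ge4}\mathrm{He}_j(1)^2t^{2j}/j!=O(t^8)$. Hence
$k'(t)=O(t^7)$, and $|\nu|-\alpha\le\alpha\epsilon^2$ gives the bound on
$J$.

Write $q_{\pm B}=\bar q_B(1\pm h_B)$ in the same way, and let
$\mathsf H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. Any two densities
$q_\pm=\bar q(1\pm h)$ satisfy
\begin{equation}\label{eq:hell}
\int\bar q\,h^2=\int\frac{(q_+-q_-)^2}{2(q_++q_-)}
\le\mathsf H^2(q_+,q_-).
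\end{equation}
The formula for the divergence between Gaussians gives
$\mathsf H^2(q_B,q_{B'})\le\KL(q_B\|q_{B'})\le C\rho^2\|B-B'\|_F^2$.
Moreover,
\[
\int\frac{\bar q_B^{\,2}}{\varphi}
=\tfrac12\det(I-\rho^2\Gamma_B^2)^{-1/2}
+\tfrac12\det(I+\rho^2\Gamma_B^2)^{-1/2}\le1+C\rho^4 ,
\]
since the terms of order $\rho^2$ cancel. One row has density
$\bar p\,\bar q_B(1+gh_B)$, with marginals $\bar p$ and $\bar q_B$. Its
divergence from $\bar p(\xi,x)\varphi(y)$ is therefore at most
\begin{equation}\label{eq:rowKL}
\E_{\bar p}g^2\int\bar q_Bh_B^2+\KL(\bar q_B\|\varphi)
\le C(\alpha^2\rho^2+\rho^4)\le C\alpha^2\rho^2 .
\end{equation}

\emph{Step 3: the information about $\theta$.} Let $\theta$ be uniform on
a $\frac12$-separated set $\Theta$ of unit vectors with
$\log|\Theta|\ge cm$. Independently, let $\Omega$ be an $m\times m$ matrix
with i.i.d.\ $N(0,m^{-2})$ entries, and let $B$ be its projection on the
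Frobenius ball of radius $2$. The map $\Omega\mapsto B$ is odd and
$1$-Lipschitz. The appended coordinates carry no information and are
omitted. Let $Z=(\xi_i,x_i,y_i)_{i\le2n}$ be the data, let $\mathsf I$
denote mutual information, and put $n_0=n\alpha^2\rho^2$. By
\eqref{eq:rowKL},
\begin{equation}\label{eq:infoB}
\mathsf I(\Omega;\theta,Z)=\mathsf I(\Omega;Z\mid\theta)\le Cn_0 .
\end{equation}

The collection $(\xi_i,y_i)_{i\le2n}$ is independent of $\theta$. Let
$\mathcal F_i$ consist of $\theta$, of $x_1,\dots,x_{i-1}$ and of
$(\xi_j,y_j)_{j\ne i}$. Comparing the conditional law of the $x_i$ with a
product of standard normals, the chain rule gives
\begin{equation}\label{eq:chain}
\mathsf I(\theta;Z)\le\sum_{i=1}^{2n}
\E\KL\bigl(\mathrm{law}(x_i\mid\mathcal F_i,\xi_i,y_i)\,\big\|\,
\varphi\bigr).
\end{equation}
Fix $i$, and define the functions $\tilde q,\tilde h$ of $y$ by
$\tilde q(1\pm\tilde h)=\E[q_{\pm B}\mid\mathcal F_i]$. Given
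$\mathcal F_i$, row $i$ has density $\bar p\,\tilde q\,(1+g\tilde h)$,
whose $(\xi,x)$-marginal is $\bar p$. The conditional density of $x_i$ in
\eqref{eq:chain} is $\bar p(x\mid\xi)(1+g\tilde h)/(1+g_0\tilde h)$. By
$\log u\le u-1$ and \eqref{eq:row}, the $i$th term of \eqref{eq:chain} is
at most
\begin{equation}\label{eq:term}
J+\E\int\bar p\,\tilde q\,\frac{(g-g_0)^2\tilde h^2}{1+g_0\tilde h}
\le J+C\alpha^2\epsilon^2\,\E\int\tilde q\,\tilde h^2 .
\end{equation}

Let $\mathsf P_0$ be the prior of $\Omega$, let $\mathsf P$ be its
posterior given $\mathcal F_i$, and let $\mathsf P^-$ be the image of
$\mathsf P$ under $\Omega\mapsto-\Omega$. Write $\mathsf W$ for the
quadratic Wasserstein distance. By \eqref{eq:hell} and the joint
convexity of $\mathsf H^2$, applied to an optimal coupling,
\[
\int\tilde q\,\tilde h^2
\le C\rho^2\min\{1,\mathsf W^2(\mathsf P,\mathsf P^-)\}.
\]
The prior is symmetric, so
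$\mathsf W(\mathsf P,\mathsf P^-)\le2\mathsf W(\mathsf P,\mathsf P_0)$. The
Gaussian transportation inequality of \citet{Talagrand1996} states that
$\mathsf W^2(\mathsf P,\mathsf P_0)\le2m^{-2}\KL(\mathsf P\|\mathsf P_0)$.
By \eqref{eq:infoB},
$\E\KL(\mathsf P\|\mathsf P_0)=\mathsf I(\Omega;\mathcal F_i)\le Cn_0$.
Inserting these bounds in \eqref{eq:term} gives
\[
\mathsf I(\theta;Z)\le2nJ+C\epsilon^2n_0\min\{1,n_0/m^2\}.
\]
In the general case $J=0$. In the Gaussian case
$nJ\le C\epsilon^2n_0\alpha^4$, and $n\ge d^2$ gives
$\alpha^4=n_0/n\le\min\{1,n_0/m^2\}$. In both cases the second term
absorbs the first.

\emph{Step 4: conclusion.} Choose
$\epsilon^2=c\min\{1,\max(m/n_0,\,m^3/n_0^2)\}$ with $c$ small. For large
$m$ this gives $\mathsf I(\theta;Z)+\log2\le\frac12\log|\Theta|$. The
regime subspaces of distinct $\theta,\theta'\in\Theta$ have squared
distance at least
\[
1-\frac{1+\epsilon^2\theta^\top\theta'}{1+\epsilon^2}
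=\frac{\epsilon^2|\theta-\theta'|^2}{2(1+\epsilon^2)}
\ge\frac{\epsilon^2}{16}.
\]
By Fano's inequality, any estimator has loss at least $\epsilon/8$ with
probability at least $\frac12$. As $m\to\infty$, $\|\Omega\|_F\to1$ and
$\|\Omega\|\to0$ in probability, so $B$ is regular with probability at
least $\frac34$ when $d\ge d_r$. The maximal expected loss over the models
with regular $B$ is thus at least $\epsilon/32$. Since $m$ and $n_0$ are
comparable to $d$ and $n\lambda_0^2$, this is at least
$c_r\rate(\lambda_0)$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:limits}.}
Given $\pi$ and small $\delta$ and $\Delta$, take Gaussian regimes with
means $-(1-\pi)\delta$ and $\pi\delta$ and covariances
\[
\Sigma_1=I-\pi(1-\pi)\delta\delta^\top-(1-\pi)\Delta,\qquad
\Sigma_2=\Sigma_1+\Delta,
\]
and apply \eqref{eq:realize} to each. This gives a two-regime model with
mean zero and covariance $I$. By linearity, its density depends only on
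its third moments.

For (i), write $g(w)=(e^\top w)(w^\top Bw)$, and take $\pi=\frac12$,
$\delta=te$ and $\Delta=\frac43tB$. By \eqref{eq:factor} the third-moment
form is $t^2g$. The same construction with $\tilde e$ therefore gives the
same density.

For (ii), fix a small $t>0$. For $0\le\epsilon\le1$ take $\pi=\frac23$,
$\delta=t(1,\epsilon,0,\dots,0)$ and
$w^\top\Delta w=-t^2\epsilon w_1w_2/3$. Then
\[
\E(w^\top z)^3
=\tfrac2{27}t^3(w_1+\epsilon w_2)(w_1^2-\epsilon w_1w_2+\epsilon^2w_2^2)
=\tfrac2{27}t^3(w_1^3+\epsilon^3w_2^3).
\]
For $\epsilon=0$ the covariances are equal. For $\epsilon>0$ the
quadratic factor has two positive eigenvalues, so $\kappa>0$. The two
densities differ by $\frac2{27}t^3\epsilon^3\psi_3(z_2)\varphi(z)$, so
their $\chi^2$-divergence is at most $C\epsilon^6$, while their regime
subspaces are at distance at least $\epsilon/2$. For
$\epsilon=cn^{-1/6}$, the laws of the two samples are within total
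variation distance $\frac12$, and the two-point argument gives the claim.
\hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:alg}.}
Let $\eta=N(E_1,T)+N(T,E_2)+N(E_1,E_2)$. By Lemma~\ref{lem:noise},
$\E\eta\le C(\chi\lambda_0\omega+Dd^{3/2}/n+\omega^2)$. Let $c_0$ be a
small constant depending on $r$ and $\chi$. Markov's inequality and the
simplifications at the end of the proof of Theorem~\ref{thm:upper} show
that $\eta>c_0\lambda_0^2$ has probability at most
$C_{r,\chi}D\rate(\lambda_0)$. In view of \eqref{eq:basic}, it suffices
to prove that $\hat F(\check S)\le\hat F(S)+1/n$ when
$\eta\le c_0\lambda_0^2$.

\emph{A good start exists.} Let $G=T\star T$ and let $w$ be a unit
vector. Choose a subspace $W$ of codimension one in $S^\perp$ that is
orthogonal to $w$, and put $U=(W\oplus\R w)^\perp$. Since $T$ vanishes on
$W^3$,
\[
\lambda_0^2|\Pi_Sw|^2\le\lambda_0^2\dist(U,S)^2\le F(U)
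\le3\|T(w)\|_F^2=3w^\top Gw .
\]
The matrix $\hat G$ is the symmetric part of $\hat T_1\star\hat T_2$, so
$\|\hat G-G\|\le\eta$. Also $G$ is positive semidefinite with
$\tr G\le\chi^2\lambda_0^2$. By Weyl's inequality, every unit $w\perp V$
has $w^\top Gw\le(\chi^2/m+2c_0)\lambda_0^2$. For $m\ge r$ large and $c_0$
small in terms of $\epsilon$ and $\chi$, it follows that
$\|P_V\Pi_S\|\le\epsilon$. Some starting subspace is then within
$2\epsilon$ of $S$. With $\epsilon=\tau/(4\sqrt r)$ and $\tau\le\frac12$,
this start has $S=U(X_*)$ for some $X_*$ with $\|X_*\|_F\le\tau$, because
the singular values of $X_*$ are the tangents of the principal angles.

\emph{Convexity near this start.} The projector on $U(X)$ is
\[
(V_0+V_1X)(I+X^\top X)^{-1}(V_0+V_1X)^\top .
\]
For $\|X\|_F\le1$, its derivatives of order at most three, in directions
of unit Frobenius norm, have nuclear norm at most $C_r$. By
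\eqref{eq:expand}, the derivatives of orders one to three of $F(U(X))$ are
bounded by $C_r\chi^2\lambda_0^2$, and those of $(\hat F-F)(U(X))$ by
$C_r\eta$. The columns of $V_1-V_0X^\top$ span $U(X)^\perp$, and
$(V_1-V_0X^\top)^\top(V_0+V_1X_*)=X_*-X$. This gives
$\|X-X_*\|\le2\dist(U(X),S)$, and hence
$F(U(X))\ge\lambda_0^2\|X-X_*\|_F^2/(4r)$. The Hessian of $F(U(X))$ at
$X_*$ is therefore at least $\lambda_0^2/(2r)$.

Take $\tau=c_r/\chi^2$, which fixes $\epsilon$ and $m$, and then $c_0$
small. The Hessian of $\hat F(U(X))$ lies between $\lambda_0^2/(4r)$ and
$C_r\chi^2\lambda_0^2$ on the ball $\|X\|_F\le\tau$. Projected gradient
descent thus converges linearly in objective value to the minimum over
the ball, which is at most $\hat F(S)$. By \eqref{eq:lamD} the initial
gap is at most $C_{r,\chi}\lambda_0^2\le C_{r,\chi}n$, so
$C_{r,\chi}\log n$ steps suffice. The number of starts depends only on
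$r$ and $\chi$. The matrix $\hat G$, and each value and gradient of
\eqref{eq:Fhat}, take $C_rn^2d$ operations. \hfill$\square$

\end{document}
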